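\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cqfd}{\mbox{}\hfill\rule{.8em}{1.8ex}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Lev}{\mathcal{L}}

\title{On the algebraic degree of central hypercubes for the Hausdorff distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least squares centre of a sample of intervals for the Hausdorff distance can be computed with arithmetic operations and comparisons. We study how far this extends to $k$-dimensional hypercubes (axis-parallel boxes) with the Euclidean Hausdorff distance. Every rational sample has a centre of algebraic degree at most $B_k=2^s\binom{2k}{s}\sim 3\cdot 9^k/\sqrt{8\pi k}$, where $s=\lceil 4k/3\rceil$. We prove that this bound is attained exactly for $k=2,3,4$ and for all sufficiently large $k$, by a sample of at most $s+10$ hypercubes. In the same dimensions, some possibly larger sample has a centre with the full symmetric Galois group on $B_k$ letters. There is no general formula by radicals in any dimension $k\geq 2$.
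\end{abstract}

\section{Introduction}

The mean of a set of observations minimizes the sum of the squared distances to them, and the minimum measures their dispersion. This definition applies to objects described by $k$ interval-valued variables, that is, to products of $k$ compact intervals. Following Chavent and Saracco (2008), we call these objects hypercubes, and we call a minimizing hypercube a centrocube. There are two natural ways to compare hypercubes:
\begin{itemize}
\item[-] one can combine the $k$ Hausdorff distances between their sides,
\item[-] or one can take their Hausdorff distance as subsets of the Euclidean space $\R^k$.
\end{itemize}

Chavent and Saracco solve the first problem exactly, for an $L_2$ combination of the $k$ distances. Their algorithm uses only arithmetic operations and comparisons, so rational data have a rational centrocube. For the second problem they know of no algorithm, and they leave the determination of the centrocube open.

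In this paper, we measure what any exact solution of the second problem has to do. Let $\Delta(k)$ be the smallest integer such that every sample of $k$-dimensional hypercubes with rational bounds has a centrocube whose bounds lie in a number field of degree at most $\Delta(k)$. The algorithm just mentioned gives $\Delta(1)=1$. We prove that
$$
\Delta(2)=32,\qquad \Delta(3)=240,\qquad \Delta(4)=1792,
$$
and that, for all sufficiently large $k$, $\Delta(k)$ is equal to
\begin{equation}
B_k=2^s\binom{2k}{s}\sim\frac{3\cdot 9^k}{\sqrt{8\pi k}},\qquad s=\lceil 4k/3\rceil . \label{eq:B}
\end{equation}
The three small values are also given by this formula. In all these dimensions, radicals and roots of equations of degree less than $B_k$ do not suffice to compute the centrocube, however many of them are used. The inequality $\Delta(k)\leq B_k$ holds for every $k$. Whether it is an equality in the finitely many remaining dimensions is left open.

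The number $B_k$ is the largest degree of a generic quadratic program with quadratic constraints in $2k$ variables. The centrocube problem is far from generic: its quadratic constraints are diagonal, and the two coefficients attached to a side take only six possible values. The main work is to show that these restrictions cost nothing in degree.

Section \ref{sec:dist} describes the distance, and section \ref{classic} recalls earlier results. Section \ref{main} states the main theorem, reduces its lower bound to the existence of a matrix of signs, and gives this matrix for $k=2,3,4$. Section \ref{gen} obtains the matrix for large $k$ from a probabilistic estimate proved in the Appendix. Section \ref{conclu} contains some final remarks.

\section{The Hausdorff distance between hypercubes} \label{sec:dist}

Put $N=2k$. We identify the hypercube $\prod_{j=1}^k[\alpha^j,\beta^j]$ with the vector
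$$
x=(-\alpha^1,\beta^1,\ldots,-\alpha^k,\beta^k)\in\R^N .
$$
The sets $\{2j-1,2j\}$ are called the \emph{pairs}. A vector represents a hypercube when its sum over each pair is nonnegative.

The squared Euclidean distance from a point to a hypercube is a sum over the coordinates. Hence the largest distance $h(x,y)$ from a point of $x$ to the hypercube $y$, and the Hausdorff distance $D(x,y)$, are given by
\begin{equation}
\begin{array}{l}
\displaystyle h(x,y)^2=\sum_{j=1}^k\max(x_{2j-1}-y_{2j-1},\,x_{2j}-y_{2j},\,0)^2,\\[3ex]
D(x,y)=\max\big(h(x,y),h(y,x)\big).
\end{array} \label{eq:h}
\end{equation}
We use these formulas for all $x,y\in\R^N$. They depend only on $x-y$.

For a sample $y_1,\ldots,y_n$, in which repetitions are allowed, the function
$$
F(x)=\sum_{i=1}^n D(x,y_i)^2
$$
is convex and coercive. A \emph{centrocube} is a hypercube minimizing $F$. The minimum $V$ is the square of the dispersion measure of Chavent and Saracco. The \emph{degree} of a rational sample is the smallest value of $[\Q(x_1,\ldots,x_N):\Q]$ over its centrocubes $x$, so that $\Delta(k)$ is the largest degree of a sample. Since $V=F(x)$ belongs to each of these fields, the degree of the sample is at least that of $V$.

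Where there is no tie in the maxima defining $h(x,y)$ and $h(y,x)$, we have
$$
h(x,y)^2-h(y,x)^2=\sum_{j=1}^N\sigma_j(x_j-y_j)^2
$$
for a vector $\sigma\in H^k$, where
$$
H=\{\pm(1,0),\ \pm(0,1),\ \pm(1,-1)\}.
$$
The value $\pm(1,-1)$ occurs when the two coordinates of $x-y$ in a pair have opposite signs. When they have the same sign, only the larger one in absolute value contributes. For $k=1$, the equation $h(x,y)=h(y,x)$ therefore splits into linear equations. For $k\geq2$, it can define an irreducible quadric.

\section{Existing results} \label{classic}

\subsection{Rational centres}

Chavent and Saracco (2008) compute the least squares Hausdorff centre of $n$ intervals in $O(n^3)$ operations, by solving quadratic programs with linear constraints. Chavent (2004) gives an explicit minimax centre of hypercubes when the Hausdorff distance is built on the $L_\infty$ metric. Talbut, McCormack and Monod (2026) compute least squares centres of rational data exactly for polytope norms. Such norms arise when the Euclidean metric in (\ref{eq:h}) is replaced by the $L_1$ or the $L_\infty$ metric. In these cases a rational centre exists.

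\subsection{Algebraic degrees in optimization}

Bajaj (1988) used Galois theory to show that the spatial median of points in the plane cannot in general be expressed by radicals. This obstruction disappears for points when the distances are squared. Lower bounds for algorithms that may solve equations of bounded degree were developed by Bannister et al. (2015) and Duff (2025).

We will use the following case of Proposition 2.1 and Theorem 2.2 of Nie and Ranestad (2009). Here and below, generic means outside a proper algebraic subset.

\begin{theorem}[Nie and Ranestad] \label{th:NR}
Consider a generic quadratic objective in $N$ variables, with $m$ generic quadratic and $m'$ generic affine equality constraints, where $m+m'\leq N$. Every local minimizer satisfies the Lagrange conditions, and these conditions have $2^m\binom{N-m'}{m}$ complex solutions.
\end{theorem}

The ratio of $2^m\binom{N}{m}$ to the preceding term is $2(N-m+1)/m$. These numbers therefore increase strictly up to $m=s-1$, and their maximum is the value $B_k$ at $m=s$. The equivalent in (\ref{eq:B}) follows from Stirling's formula. Theorem \ref{th:NR} gives no lower bound for centrocubes, whose constraints are not generic.

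Two other classical facts will be needed. Let $P\in\Q(t_1,\ldots,t_m)[T]$ have distinct roots.
\begin{itemize}
\item[-] The Galois group of $P$ over $\C(t_1,\ldots,t_m)$ is the monodromy group of its roots (Harris, 1979). It is contained in the Galois group over $\Q(t_1,\ldots,t_m)$.
\item[-] The points of $\Q^m$ at which $P$ specializes to a polynomial with distinct roots and with the latter Galois group are dense in $\R^m$. The same holds for finitely many polynomials at once. This is Hilbert's irreducibility theorem (see Serre, 2008, Chapter 3).
\end{itemize}

\subsection{Matrices without vanishing maximal minors}

Fukshansky, Needell and Sudakov (2019) obtain large matrices with entries in $\{0,\pm1\}$ and no vanishing maximal minor, with a ratio $1.2938$ of columns to rows. They add up the singularity probabilities of the square submatrices of a random matrix. The sharp exponential rate of such probabilities was found by Tikhomirov (2020) for Bernoulli entries, and by Jain, Sah and Sawhney (2021) for other i.i.d. entries with finite support. We need the ratio $3/2$ and rows in $H^k$, whose entries are dependent. We will use the same union bound, with an adaptation of Tikhomirov's method.

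\section{Main result} \label{main}

We keep the notation $N=2k$ and $s=\lceil 4k/3\rceil$, and we write $\mathfrak S_B$ for the symmetric group on $B$ letters.

\begin{theorem} \label{th:main}
Consider least squares centrocubes for the Euclidean Hausdorff distance.
\begin{itemize}
\item[(a)] For all $k$ and $n$, a rational sample of $n$ hypercubes has degree at most $2^t\binom{2k}{t}$, where $t=\min(n,s)$. Thus $\Delta(k)\leq B_k$, and degree $B_k$ requires $n\geq s-1$.
\end{itemize}
There is an integer $k_0$ such that the following hold for $k\in\{2,3,4\}$ and for $k\geq k_0$.
\begin{itemize}
\item[(b)] Some sample of at most $s+10$ hypercubes with integer bounds has a unique centrocube and a minimum $V$ of degree $B_k$. Thus $\Delta(k)=B_k$.
\item[(c)] Some sample with integer bounds has a unique centrocube such that $V$ and each of the $2k$ bounds of the centrocube have degree $B_k$ and Galois group $\mathfrak S_{B_k}$ over $\Q$.
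\end{itemize}
\end{theorem}

The proof occupies this section and the next.

\subsection{The upper bound}

{\it Proof of (a): }
We use a perturbation, as Nie and Ranestad do, but we make no finiteness assumption on the critical points. Fix a centrocube, and an integer $a$ such that it lies in $[-a,a]^N$. In each maximum occurring in $F$, select a term that attains it at this centrocube. Let $\mathcal K$ be the set of hypercubes in $[-a,a]^N$ at which all the selected terms attain their maxima. It is defined by rational inequalities $g_l\leq0$, $l\geq1$, of which $n$ are regarded as quadratic and the others are affine. On $\mathcal K$, the function $F$ equals a rational polynomial $g_0$ of degree at most two. Every minimizer of $g_0$ on $\mathcal K$ is a centrocube.

Choose rational polynomials $\tilde g_l$, $l\geq0$, of the corresponding degrees one or two, which are negative on $[-a,a]^N$ and make the family $(g_l+\tilde g_l)$ generic. Then $(g_l+\varepsilon\tilde g_l)$ is generic for all but finitely many $\varepsilon$. For $\varepsilon>0$, let $x_\varepsilon$ minimize $g_0+\varepsilon\tilde g_0$ on
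$$
\{x\in[-a-1,a+1]^N \;|\; g_l(x)+\varepsilon\tilde g_l(x)\leq0 \mbox{ for all } l\geq1\}.
$$
This set contains $\mathcal K$, so every limit point of $x_\varepsilon$ as $\varepsilon\to0$ minimizes $g_0$ on $\mathcal K$. Take a sequence of transcendental numbers $\varepsilon\to0$ along which $x_\varepsilon$ tends to a point $\hat x$ and the set of active constraints is constant. The outer box is eventually inactive, and by genericity at most $N$ constraints are active. By Theorem \ref{th:NR}, $x_\varepsilon$ belongs to the set $Z_\varepsilon$ of complex critical points for these constraints, which has at most $2^t\binom Nt$ elements.

Let $\phi$ be a rational linear form. An automorphism of $\C$ sending $\varepsilon$ to $\varepsilon'$ sends $Z_\varepsilon$ to $Z_{\varepsilon'}$. Hence the coefficients of $\prod_{x\in Z_\varepsilon}(T-\phi(x))$ are rational functions of $\varepsilon$ over $\Q$, the same along the whole sequence. Clear the denominators and divide by the largest possible power of $\varepsilon$. Letting $\varepsilon\to0$ gives a nonzero rational polynomial of degree at most $2^t\binom Nt$ with root $\phi(\hat x)$. In particular the coordinates of $\hat x$ are algebraic. We conclude by choosing $\phi$ so that $\phi(\hat x)$ is a primitive element of the field they generate.
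\cqfd

\subsection{From a matrix of signs to a sample}

Let $k\geq2$, so that $3\leq s<N$, and write $B=B_k$. We call an $s\times N$ matrix $\Sigma=(\sigma_{ij})$ \emph{admissible} if:
\begin{itemize}
\item[-] each row belongs to $H^k$, contains both signs, and has at most $s-2$ zeros,
\item[-] no $s\times s$ minor is zero.
\end{itemize}
A vector $d\in\C^N$ is \emph{transversal} if no maximal minor vanishes after $d$ is appended to $\Sigma$ as a row. For admissible $\Sigma$, the set $\Omega$ of transversal vectors is the complement of finitely many hyperplanes. Let $d^0_j$ be the number of entries $-1$ in column $j$ of $\Sigma$.

\begin{proposition} \label{pr:red}
If an admissible matrix exists, then statement (c) of Theorem \ref{th:main} holds in dimension $k$. Suppose in addition that $d^0+2\mu$ is transversal for some vector $\mu$ of positive integers whose sum over each pair is at most $5$. Then statement (b) holds too.
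\end{proposition}

We first construct $s$ observations whose quadrics have the signs $\Sigma$. We then count the critical points of a quadratic function on the intersection of these quadrics, and we add observations that make one of these points the centrocube. Given $y_1,\ldots,y_s$, set
$$
Q_i(x)=\sum_{j=1}^N\sigma_{ij}(x_j-y_{ij})^2,\qquad X=\{x\in\C^N\;|\;Q_1(x)=\cdots=Q_s(x)=0\},
$$
and let $G(x)$ be the $s\times N$ matrix with entries $\sigma_{ij}(x_j-y_{ij})$. A subscript $S$ on a matrix selects the columns with indices in $S$.

\begin{lemma} \label{le:X}
For admissible $\Sigma$, there are $y_1,\ldots,y_s\in\Q^N$ and an open set $U\subset(-1,1)^N$ meeting $X$ such that
\begin{equation}
D(x,y_i)^2=\sum_{j:\,\sigma_{ij}=-1}(x_j-y_{ij})^2+\max(Q_i(x),0)\qquad\mbox{for } x\in U. \label{eq:kink}
\end{equation}
Moreover, $G$ has rank $s$ everywhere on $X$, the variety $X$ is irreducible of degree $2^s$, and no maximal minor of $G$ vanishes identically on $X$.
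\end{lemma}
{\it Proof: }
Row $i$ has both signs and at least three nonzero entries. Consider the vectors $g_i$ that are positive on its support, zero elsewhere, and satisfy $\sum_j\sigma_{ij}g_{ij}^2=0$. They form a nonempty open set of smooth real points of an irreducible quadric cone. They therefore span the coordinate subspace of the support, which contains row $i$. Since $\Sigma$ has rank $s$ and minors are multilinear in the rows, we can choose $g_1,\ldots,g_s$ linearly independent.

Put $y_{ij}=-\sigma_{ij}g_{ij}$ if $\sigma_{ij}\neq0$. If $\sigma_{ij}=0$, let $y_{ij}$ be half the other coordinate of $y_i$ in the same pair. At $x=0$, the maxima defining $h(x,y_i)$ and $h(y_i,x)$ have no ties, and they select the indices with $\sigma_{ij}=1$ and with $\sigma_{ij}=-1$ respectively. So (\ref{eq:kink}) holds on a neighbourhood $U$ of $0$, also after a small perturbation of the $y_i$. We have $0\in X$, and $G(0)$ has the independent rows $g_i$. By the implicit function theorem, $X$ still meets $U$ after a small real perturbation.

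The variety of all $(x,y_1,\ldots,y_s)$ with $Q_1=\cdots=Q_s=0$ is isomorphic to the product of $\C^N$ and $s$ quadric cones. Each cone is singular along a subspace of dimension at most $s-2$. The singular locus of the product thus has dimension at most
$$
N+(s-1)(N-1)+(s-2)=sN-1,
$$
and it misses the fibre over a generic $(y_1,\ldots,y_s)\in\C^{sN}$. By Sard's theorem, $G$ has rank $s$ on all of $X$ for generic $y_i$. We choose a small rational perturbation with this property.

Let $\bar X\subset\mathbb P^N$ be defined by the homogenized equations. At a point $(0:x)$ at infinity, the vector $(x_j^2)$ lies in $\ker\Sigma$, so $x$ has at least $s+1$ nonzero coordinates. The Jacobian matrix $2\Sigma\,\mathrm{diag}(x)$ then has rank $s$. Thus $\bar X$ is a smooth complete intersection of positive dimension. It is connected, hence irreducible, and it has degree $2^s$. Finally, $\ker\Sigma$ contains a vector with no zero coordinate. At a corresponding point at infinity, the homogenization of $\det G_S$ equals $\det\Sigma_S\prod_{j\in S}x_j\neq0$.
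\cqfd

Fix these $y_i$. For $d\in\Omega$ and $r\in\C^N$, let $Q_0(x)=\sum_j(d_jx_j^2-2r_jx_j)$. The critical points of $Q_0$ on $X$ are given by
\begin{equation}
x\in X,\qquad r_j=d_jx_j+\sum_{i=1}^s w_i\sigma_{ij}(x_j-y_{ij})\quad(j=1,\ldots,N). \label{eq:crit}
\end{equation}
The multipliers $w\in\C^s$ are determined by $x$, because $G$ has rank $s$.

\begin{lemma} \label{le:crit}
(i) For each $d\in\Omega$ and generic $r$, system (\ref{eq:crit}) has $B$ solutions, with distinct values of $Q_0$. The monodromy obtained by varying $r$ permutes them transitively.

(ii) When $d$ and $r$ both vary, the monodromy group is $\mathfrak S_B$. For generic $(d,r)$, each coordinate $x_j$ takes $B$ distinct values on the solutions.
\end{lemma}
{\it Proof: }
(i) Homogenize the system in $\mathbb P^N\times\mathbb P^s$ with new variables $x_0$ and $w_0$. It consists of $s$ equations of bidegree $(2,0)$ and $N$ equations of bidegree $(1,1)$. If $x_0=0$, then $x$ has at least $s+1$ nonzero coordinates, and $w_0d_j+\sum_iw_i\sigma_{ij}=0$ for each of them. This contradicts transversality. If $x_0\neq0$ and $w_0=0$, the rows of $G$ are dependent, which is also impossible. All solutions are therefore affine. They form a projective set, so they are finite in number, and the map
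$$
\pi:X\times\C^s\times\Omega\longrightarrow\Omega\times\C^N,\qquad (x,w,d)\mapsto(d,r)
$$
is proper with finite fibres. By B\'ezout's theorem, the number of solutions with multiplicity is the coefficient of $a^Nb^s$ in $(2a)^s(a+b)^N$, which is $B$. For fixed $d$ and generic $r$ they are simple, by Sard's theorem. Transitivity follows from the irreducibility of $X\times\C^s$. On a local branch of solutions, the gradient of the critical value with respect to $r$ is $-2x$. Distinct branches thus have generically distinct critical values.

(ii) As in Harris (1979), we show that the group contains a transposition and is doubly transitive. Differentiating (\ref{eq:crit}) gives
\begin{equation}
M\begin{pmatrix}\dot x\\ \dot w\end{pmatrix}=\begin{pmatrix}(\dot r_j-x_j\dot d_j)_{j}\\ 0\end{pmatrix},\qquad
M=\begin{pmatrix}\mathrm{diag}(\lambda)&G^\top\\ G&0\end{pmatrix}, \label{eq:diff}
\end{equation}
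where $\lambda=d+\Sigma^\top w$. We use $(x,w,\lambda)$ as coordinates on the source of $\pi$. Note that $\lambda\in\Omega$ if and only if $d\in\Omega$. Up to a nonvanishing factor, the Jacobian determinant of $\pi$ is
$$
\det M=(-1)^s\sum_{|S|=s}(\det G_S)^2\prod_{j\notin S}\lambda_j ,
$$
where the expansion comes from the Cauchy--Binet formula.

For generic $x\in X$, this polynomial in $\lambda$ contains every squarefree monomial of degree $N-s$, by Lemma \ref{le:X}. It is irreducible: two nonconstant factors would be homogeneous in disjoint sets of variables, and all monomials would then have the same degree in the first set. Its zero set is not one of the hyperplanes omitted from $\Omega$. Otherwise the squared minors of $G$ would be constant up to scale, so $X$ would have a constant tangent space and would have degree one. We can therefore find a point of the source where $\det M=0$ and all the derivatives $\partial\det M/\partial\lambda_j$ are nonzero. Let $\mathcal R$ be the component of $\{\det M=0\}$ through this point.

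At a generic point of $\mathcal R$, the symmetric matrix $M$ has corank one. Its adjugate is $(t,\omega)(t,\omega)^\top$ for a kernel vector $(t,\omega)\in\C^N\times\C^s$, and $t_j^2=\partial\det M/\partial\lambda_j\neq0$ for every $j$. Since $\det M$ vanishes to order one along $\mathcal R$, the ramification index there is two.

Take a generic point of the hypersurface $\pi(\mathcal R)$, with preimage $(x,w)$ on $\mathcal R$. Let $(x',w')$ be any ramified preimage, and let $(t',\omega')$ be a nonzero kernel vector of $M$ there. Then $t'\neq0$, because $G$ has rank $s$. Near $(x',w')$, the set $\pi^{-1}(\pi(\mathcal R))$ maps isomorphically onto $\pi(\mathcal R)$, since $\pi$ is finite and the point is generic. By (\ref{eq:diff}), the tangent hyperplane of $\pi(\mathcal R)$ has the equation
$$
\sum_j t'_j(\dot r_j-x'_j\dot d_j)=0 .
$$
The same is true with $t$ and $x$. So $t'$ is proportional to $t$, and $x'=x$ since no $t_j$ vanishes. There is thus only one ramified preimage, and a small loop around $\pi(\mathcal R)$ acts as a transposition.

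On a local branch of simple solutions, (\ref{eq:diff}) also gives
$$
\frac{\partial x_j}{\partial r_l}=(M^{-1})_{jl},\qquad \frac{\partial x_j}{\partial d_l}=-x_l\,\frac{\partial x_j}{\partial r_l}.
$$
The entry $(M^{-1})_{jl}$ is not identically zero on the irreducible source, because the adjugate has the entry $t_jt_l\neq0$ at a point of $\mathcal R$. Hence the function $x_j(d,r)$ determines all the functions $x_l(d,r)$. Two distinct solutions therefore generically differ in every coordinate.

Finally, if $x_j\neq x'_j$ for all $j$, the equations (\ref{eq:crit}) for $(x,w)$ and $(x',w')$ determine $(d,r)$ rationally. Over a suitable Zariski open set of parameters, the ordered pairs of distinct solutions thus form an open subset of the irreducible variety $(X\times\C^s)^2$. So the monodromy group is doubly transitive, and it contains all transpositions.
\cqfd

\noindent{\it Proof of Proposition \ref{pr:red}: }
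Let $z\in\Q^N$, and let $I$ be a nonempty set containing at most one index of each pair. For a large integer $\kappa$, define two observations by
$$
y^\pm_j=z_j\mp\kappa\quad(j\in I),\qquad y^\pm_j=\pm2\quad(j\notin I).
$$
On $(-1,1)^N$, one of the two squared directed distances to $y^\pm$ is at most $9k$, and the other is $\sum_{j\in I}(x_j-z_j\pm\kappa)^2$. Hence
$$
D(x,y^+)^2+D(x,y^-)^2=2\sum_{j\in I}(x_j-z_j)^2+2|I|\kappa^2 .
$$
Let $\mu$ be a positive rational vector, and $\nu$ a positive integer such that $\nu\mu$ is integral. Write $\nu\mu$ as a sum of indicator vectors of such sets $I$. The number of sets needed is the largest sum of $\nu\mu$ over a pair. Our sample consists of the two observations for each set, and of $\nu$ copies of each of $y_1,\ldots,y_s$. By (\ref{eq:kink}), we have on $U$
\begin{equation}
\frac{F(x)}{\nu}=Q_0(x)+\sum_{i=1}^s\max(Q_i(x),0)+\mbox{a rational constant}, \label{eq:pen}
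\end{equation}
with $d=d^0+2\mu$ and $r_j=2\mu_jz_j+\sum_{i:\,\sigma_{ij}=-1}y_{ij}$. Every rational $(d,r)$ with $d_j>d_j^0$ for all $j$ arises in this way.

Suppose that (\ref{eq:crit}) has a solution with $\hat x\in X\cap U$ and $w\in(0,1)^s$. Then all the $\lambda_j$ are positive, so $Q_0+\sum_iw_iQ_i$ is strictly convex and is minimal at $\hat x$. Moreover $\max(Q_i,0)\geq w_iQ_i$, with equality at $\hat x$. By (\ref{eq:pen}), $\hat x$ is a strict local minimizer of the convex function $F$, hence its only minimizer on $\R^N$.

Such solutions exist: choose $\hat x$, $w$ and a transversal $d>d^0$, and let (\ref{eq:crit}) define $r$. The matrix $M$ is invertible there because $\lambda>0$, so the solution persists for all nearby real $(d,r)$. Apply Hilbert's theorem to the polynomials $\prod(T-Q_0(x))$ and $\prod(T-x_j)$, where the products run over the solutions of (\ref{eq:crit}). By Lemma \ref{le:crit}(ii), this neighbourhood contains a rational $(d,r)$ for which all of them have the Galois group $\mathfrak S_B$. Since $V-\nu Q_0(\hat x)$ is rational, this gives (c).

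For (b), fix $d=d^0+2\mu$ with the given $\mu$ and take $\nu=1$. The sample has at most $s+10$ observations. We vary only $r$, and Lemma \ref{le:crit}(i) lets us choose it so that $\prod(T-Q_0(x))$ is irreducible.

In both cases, add a large integer to all coordinates, so that the observations and the minimizer represent hypercubes. Then multiply by a common denominator of the observations. Neither operation changes the degrees or the Galois groups.
\cqfd

\subsection{Dimensions two, three and four}

Each matrix $\Sigma$ below is displayed with a matrix $K$ whose rows lie in its kernel:
$$
\Sigma=\left(\begin{array}{rr|rr}1&-1&-1&0\\1&-1&0&1\\1&0&-1&1\end{array}\right),\qquad
K=\left(\begin{array}{rrrr}2&1&1&-1\end{array}\right);
$$
{\small
$$
\Sigma=\left(\begin{array}{rr|rr|rr}1&-1&1&0&-1&0\\-1&0&1&-1&-1&0\\1&-1&0&-1&0&-1\\0&1&1&-1&0&-1\end{array}\right),\qquad
K^\top=\left(\begin{array}{rr}1&0\\0&1\\1&-2\\-2&1\\2&-3\\3&-2\end{array}\right);
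$$
$$
\Sigma=\left(\begin{array}{rr|rr|rr|rr}1&-1&1&0&-1&0&1&0\\-1&0&1&-1&-1&0&1&0\\1&-1&0&-1&0&-1&1&0\\0&1&1&-1&0&-1&1&0\\0&1&0&-1&-1&1&-1&0\\1&0&-1&0&-1&1&0&-1\end{array}\right),\qquad
K^\top=\left(\begin{array}{rr}1&0\\0&1\\1&-2\\-2&1\\5&-2\\6&-1\\3&1\\1&3\end{array}\right).
$$}

In each case, elimination shows that a vector of $\ker\Sigma$ whose first $N-s$ coordinates vanish is zero. So $\Sigma$ has rank $s$, and its maximal minors are proportional, up to sign, to the complementary minors of $K$. These are nonzero: the first $K$ has no zero entry, and the other two have no parallel columns. The conditions on the rows can be read off, so the three matrices are admissible.

A vector $d$ is transversal when $Kd\neq0$ in the first case, and when $Kd$ is parallel to no column of $K$ in the other two. For $\mu=(1,2,1,1,\ldots,1)$, the values of $K(d^0+2\mu)$ are $12$, $(15,-13)$ and $(60,2)$. Proposition \ref{pr:red} now proves (b) and (c) for $k=2,3,4$.

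\section{The high-dimensional case} \label{gen}

Let $\xi$ be uniformly distributed on $H^k$, and define
$$
\rho(v)=\sup_{a\in\R}\Pr(\langle\xi,v\rangle=a).
$$
The \emph{blocks} of a set $S\subset\{1,\ldots,N\}$ are its nonempty intersections with the pairs. On a block of size two, $\xi$ is uniform on six values. On a block of size one, it is uniform on $\{0,\pm1\}$. Let $W_S$ be the product of these numbers $6$ and $3$ over the blocks of $S$. A vector $v$ supported in $S$ always has $\rho(v)\geq1/W_S$. The next lemma, proved in the Appendix, says that random normal vectors come close to this bound.

\begin{lemma} \label{le:normal}
There are constants $c,C>0$ such that the following holds for large $k$ and $m\in\{s,s+1\}$. Let $A$ have $m-1$ independent rows distributed as $\xi$. With probability at least $1-e^{-ck}$, for every $S$ of size $m$ and every nonzero $v\in\ker A$ supported in $S$,
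$$
\rho(v)\leq Ce^{k/200}/W_S .
$$
\end{lemma}

\noindent{\it End of the proof of Theorem \ref{th:main}: }
The sum of $1/W_S$ over the sets of size $m$ is the coefficient of $t^m$ in $(1+2t/3+t^2/6)^k$. Evaluating at $t=9/2$, we get for $m\geq4k/3$
\begin{equation}
\sum_{|S|=m}\frac1{W_S}\leq\Big(\frac{59}{8}\Big)^k\Big(\frac29\Big)^{4k/3}=\Big(\frac{205379}{209952}\Big)^{k/3}\leq e^{-0.007k}. \label{eq:sum}
\end{equation}
The margin is small, which is why Lemma \ref{le:normal} has to be nearly optimal.

Let $\xi_0,\ldots,\xi_s$ be independent copies of $\xi$. Let $\Sigma$ have the rows $\xi_1,\ldots,\xi_s$, and put $\mu=\xi_0+(2,\ldots,2)$. This vector is positive and has sum at most $5$ over each pair. Each row of $\Sigma$ has at most $k\leq s-2$ zeros. With probability at least $1-s(2/3)^k$, every row contains a pair $\pm(1,-1)$, hence both signs.

Let $A_i$ be $\Sigma$ without its row $i$, and let $A_0=\Sigma$. Consider all $(S,i)$ with $|S|=s$ and $1\leq i\leq s$, or with $|S|=s+1$ and $i=0$. For each of them choose a nonzero $v_{S,i}\in\ker A_i$ supported in $S$, depending only on $A_i$.
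\begin{itemize}
\item[-] If $|S|=s$ and $\det\Sigma_S=0$, some row $i$ of $\Sigma_S$ is a combination of the others. Then $\langle\xi_i,v_{S,i}\rangle=0$.
\item[-] If $\Sigma$ is admissible and $d^0+2\mu$ is not transversal, then $\langle d^0+2\mu,v_{S,0}\rangle=0$ for some $S$ of size $s+1$.
\end{itemize}
In both cases $\langle\xi_i,v_{S,i}\rangle$ takes a value prescribed by $A_i$. Given $A_i$, this has probability at most $\rho(v_{S,i})$. Apply Lemma \ref{le:normal} once to each $A_i$, and then sum over $S$ using (\ref{eq:sum}). The probability that one of the two cases occurs is at most
$$
(s+1)\big(e^{-ck}+Ce^{0.005k}e^{-0.007k}\big),
$$
which tends to zero. So the hypotheses of Proposition \ref{pr:red} can be met for all large $k$.
\cqfd

\begin{corollary} \label{co}
Consider computations that start from the data and rational constants, and use finitely many arithmetic operations, comparisons and radicals. For every $k\geq2$, there is a sample with integer bounds for which no such computation produces a centrocube or the minimum $V$. For $k\in\{2,3,4\}$ and $k\geq k_0$, this remains true if roots of arbitrary polynomials of degree less than $B_k$, with previously computed coefficients, may also be taken.
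\end{corollary}
{\it Proof: }
Take the sample of Theorem \ref{th:main}(c), and let $B=B_k\geq32$. We follow the Galois group of the minimal polynomial of $V$ as the base field grows. Adjoining the splitting field of $T^m-a$ replaces this group by a normal subgroup with solvable quotient. Adjoining a root of a polynomial of degree less than $B$ replaces it by a subgroup of index less than $B$. The alternating group on $B$ letters is simple and nonabelian, and has no proper subgroup of index less than $B$. It is therefore contained in the Galois group at every step. So $V$ is never reached, and neither is a centrocube, from which $V$ could be computed.

For arbitrary $k\geq2$, multiply the rectangles of the sample for $k=2$ by $[0,1]^{k-2}$. By (\ref{eq:h}), this does not change $V$.
\cqfd

\section{Concluding remarks} \label{conclu}

The exact rational solution known for intervals has no analogue for the Euclidean Hausdorff distance, even for rectangles. In the dimensions covered by Theorem \ref{th:main}, one root of an equation of degree at most $B_k$ always suffices to express a centrocube of rational data, and equations of lower degree do not. This concerns exact solutions only. Since $F$ is convex, a dynamic clustering algorithm can still use numerical approximations of the centrocubes as prototypes.

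We have not computed $k_0$, and the equality $\Delta(k)=B_k$ is not proved for $5\leq k<k_0$. By Proposition \ref{pr:red}, one admissible matrix would settle any given dimension in this range. The samples are obtained through Hilbert's theorem, and we give no bound on the size of their integer coordinates, nor on the number of observations in statement (c).

\appendix
\section*{Appendix: Proof of Lemma \ref{le:normal}}

The first step is the argument of Rudelson and Vershynin (2008) for nearly sparse vectors. The other two follow the inversion of randomness of Tikhomirov (2020): vectors with a large concentration are so rare that the kernel misses them. We work with blocks in place of independent entries, and with volumes in place of lattice points.

Throughout, $k$ is large, and $c,C$ are positive constants that may change from line to line. No constant depends on $k$, on $S$, or on the scale $R$ below. We write $|u|$ for the Euclidean norm, and we set
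$$
\varepsilon=\frac1{200},\qquad R_S=e^{-\varepsilon k}W_S\in[1,6^k],\qquad \Lev(u)=\sup_{a\in\R}\Pr(|\langle\xi,u\rangle-a|\leq1).
$$

\subsection*{Step 1: vectors of the kernel are spread}

Call a unit vector $v$ \emph{spread} if at least $\gamma k$ pairs contain an index $l$ with $\gamma\leq\sqrt k\,|v_l|\leq1/\gamma$. Call $A$ \emph{regular} if $\|A\|\leq C_0\sqrt k$ and every unit vector of $\ker A$ is spread. We show that, for suitable constants $C_0$ and $\gamma\in(0,1)$, the matrix $A$ is regular with probability at least $1-e^{-ck}$.

The odd columns of $A$ form a matrix with independent, centred and bounded entries, and so do the even columns. The norm bound is therefore standard (see Tikhomirov, 2020, Lemma 3.4).

The covariance matrix of a uniform element of $H$ has the eigenvalues $1/3$ and $1$. For a fixed unit vector $u$, we thus have $\E\langle\xi,u\rangle^2\geq1/3$, and also $\E\langle\xi,u\rangle^4\leq C$. The Paley--Zygmund and Chernoff inequalities give $\Pr(|Au|\leq c_1\sqrt k)\leq e^{-c_1k}$ for a constant $c_1>0$. Call a vector sparse if it has at most $\gamma_0k$ nonzero coordinates. The sparse unit vectors have a $\gamma_0$-net of size at most $\binom{2k}{\lfloor\gamma_0k\rfloor}(3/\gamma_0)^{\gamma_0k}$. Choose $\gamma_0$ so small that this is at most $e^{c_1k/2}$ and that $3\gamma_0C_0<c_1$. A unit vector within $\gamma_0$ of a sparse vector is within $3\gamma_0$ of the net. So with probability at least $1-e^{-ck}$, no such vector lies in $\ker A$.

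Let $v$ be any other unit vector. At most $\gamma_0k/2$ of its coordinates exceed $\sqrt{2/(\gamma_0k)}$ in absolute value, and those below $\gamma_0/\sqrt{2k}$ have total norm at most $\gamma_0$. More than $\gamma_0k/2$ coordinates must then lie between these two values. So $v$ is spread with $\gamma=\gamma_0/4$.

\subsection*{Step 2: large concentration is rare}

\begin{lemma} \label{le:cube}
Let $|S|=m$ and $4/\gamma\leq R\leq R_S$. Let $u$ be uniform in an axis-parallel cube of $\R^S$ with side $\ell=\gamma R/(4\sqrt k)$. Suppose that this cube meets $Rv+[-k^{-1/2},k^{-1/2}]^S$ for some spread unit vector $v\in\R^S$. Then $|u|\leq2R$ and, for a constant $C_1$,
$$
\Pr\big(\Lev(u)>C_1/R\big)\leq k^{-ck}.
$$
\end{lemma}
{\it Proof: }
Each coordinate of $u-Rv$ is at most $2\ell$ in absolute value. This gives $|u|\leq2R$. It also gives at least $\gamma k$ blocks with a marked index $l$ such that, throughout the cube,
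\begin{equation}
\frac{\gamma R}{2\sqrt k}\leq|u_l|\leq\frac{2R}{\gamma\sqrt k}. \label{eq:mark}
\end{equation}
Put $\eta=\min(\gamma/2,\varepsilon/8)$. Number the blocks so that they form three consecutive groups $J_1,J_2,J_3$, where $J_2$ and $J_3$ each consist of $\lfloor\eta k\rfloor$ marked blocks. Let $u^{(j)}$ be the restriction of $u$ to block $j$, let $H_j$ be the set of values of $\xi$ on that block, and let $b_j=|H_j|\in\{3,6\}$. Define
$$
f_0(t)=\frac{1-\cos t}{\pi t^2},\qquad f_j(t)=\frac1{b_j}\sum_{\omega\in H_j}f_{j-1}(t-\langle\omega,u^{(j)}\rangle).
$$
The Fourier transform of $f_0$ is $\max(1-|\theta|,0)$. Each $f_j$ is a $1$-Lipschitz probability density, and $\|f_j\|_\infty\leq\|f_{j-1}\|_\infty\leq1$. Since $f_0$ is bounded below on $[-1,1]$, it suffices to bound the last $f_j$ by $C/R$.

\medskip
\noindent\emph{An averaging inequality.} Fix an integer $q\geq2$, and let $J=\{j_0+1,\ldots,j_1\}$. Condition on the blocks up to $j_0$. Suppose that $\tau>0$ is such that $\{f_j>\tau\}$ has measure at most $R/k$ for all $j\geq j_0$, whatever the later blocks are. Put $\phi_j=\max(f_j-\tau,0)$. We claim that, with probability at least $1-k^{-ck}$, where $c$ depends on $q$,
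\begin{equation}
\|\phi_{j_1}\|_\infty^{q+1}\leq(q+1)\,72^k\,\|f_{j_0}\|_\infty^{q-1}\prod_{j\in J}b_j^{-q}. \label{eq:flat}
\end{equation}

By convexity, $\phi_j$ is at most the average of the $b_j$ translates of $\phi_{j-1}$. In particular $\|\phi_j\|_q\leq\|\phi_{j-1}\|_q$. For $b$ nonnegative numbers $a_\omega$, we have
$$
\Big(\frac1b\sum_\omega a_\omega\Big)^q\leq b^{-q}\sum_\omega a_\omega^q+\sum_{\omega\neq\omega'}a_\omega^q\,{\bf 1}_{a_{\omega'}>0},
$$
as one sees by distinguishing whether or not two of them are positive. Hence $\|\phi_j\|_q^q\leq b_j^{1-q}\|\phi_{j-1}\|_q^q+Z_j$, with
$$
Z_j=\sum_{\omega\neq\omega'}\int\phi_{j-1}(t)^q\,{\bf 1}\big\{f_{j-1}(t+\langle\omega-\omega',u^{(j)}\rangle)>\tau\big\}\,dt .
$$
As $\omega-\omega'$ is a nonzero integer vector, $\langle\omega-\omega',u^{(j)}\rangle$ has a density bounded by $1/\ell$. Given the earlier blocks, the expectation of $Z_j$ is therefore at most
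$$
\frac{30R}{k\ell}\,\|\phi_{j-1}\|_q^q\leq Ck^{-1/2}\|\phi_{j-1}\|_q^q .
$$
By Markov's inequality, the bound $\|\phi_j\|_q^q\leq12\,b_j^{-q}\|\phi_{j-1}\|_q^q$ fails with conditional probability at most $C6^qk^{-1/2}$. When it fails, it still holds with $6^q$ in place of $12$. The probability of more than $k/q$ failures is at most $2^k(C6^qk^{-1/2})^{k/q}\leq k^{-ck}$. Outside this event,
$$
\|\phi_{j_1}\|_q^q\leq72^k\,\|\phi_{j_0}\|_q^q\prod_{j\in J}b_j^{-q}.
$$
Now $\|\phi_{j_0}\|_q^q\leq\|f_{j_0}\|_\infty^{q-1}$, and $\|\phi_{j_1}\|_\infty^{q+1}\leq(q+1)\|\phi_{j_1}\|_q^q$ because $\phi_{j_1}$ is $1$-Lipschitz. This proves (\ref{eq:flat}). We fix $q$ such that $e^{\varepsilon q/2}>72\cdot6$ and $3^{\eta q}>72\cdot36$.

\medskip
\noindent\emph{First group.} The level $\tau=k/R$ satisfies the above assumption, since each $f_j$ has integral one. Also $\prod_{j\in J_1}b_j\geq6^{-2\eta k}W_S\geq e^{\varepsilon k/2}R$. So (\ref{eq:flat}), applied to $J_1$, gives
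$$
(R\|\phi_{j_1}\|_\infty)^{q+1}\leq(q+1)\,72^kR\,e^{-\varepsilon qk/2}\leq1 .
$$
With probability at least $1-k^{-ck}$, the density $f$ obtained after $J_1$ thus satisfies $\|f\|_\infty\leq2k/R$, and hence $\|f\|_2^2\leq2k/R$.

\medskip
\noindent\emph{Second group.} The blocks of $J_2$ multiply the Fourier transform by $\psi=\prod_{j\in J_2}\psi_j$, where
$$
|\psi_j(\theta)|^2=b_j^{-2}\sum_{\omega,\omega'\in H_j}\cos(\theta\langle\omega-\omega',u^{(j)}\rangle).
$$
Each coordinate unit vector of the block is a difference $\omega-\omega'$. If $l$ is the marked index of the block, it follows that
$$
|\psi_j(\theta)|\leq\exp\big(-c\,\mathrm{dist}(\theta u_l,2\pi\mathbb Z)^2\big).
$$
Put $\theta_0=\gamma\sqrt k/R$. For $|\theta|\leq\theta_0$, (\ref{eq:mark}) gives $|\theta u_l|\leq2$, and then $|\psi(\theta)|\leq e^{-c\theta^2R^2}$.

For a fixed $\theta$ with $\theta_0\leq|\theta|\leq1$, the variable $\theta u_l$ is uniform on an interval of length at least $\gamma^2/4$. It lies within $k^{-1/4}$ of $2\pi\mathbb Z$ with probability at most $Ck^{-1/4}$. With probability at least $1-k^{-ck}$, this happens for at most half the blocks of $J_2$, and then $|\psi(\theta)|\leq e^{-c\sqrt k}$. The function $\psi$ is $2R$-Lipschitz, being the characteristic function of a variable with second moment at most $|u|^2$. Take a union bound over a grid of mesh $k^{-3}/R$, which has at most $Ck^36^k$ points. With probability at least $1-k^{-ck}$, we obtain $|\psi(\theta)|\leq k^{-2}$ whenever $\theta_0\leq|\theta|\leq1$.

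Assume that the events found for the first two groups occur. Consider any $f_j$ from the end of $J_2$ onwards. Its Fourier transform is supported in $[-1,1]$ and is bounded in modulus by $|\hat f\psi|$. Splitting it at $|\theta|=\theta_0$ gives $f_j=f'+f''$, with
$$
\|f'\|_\infty\leq C_2/R,\qquad\|f''\|_2^2\leq k^{-4}\|f\|_2^2\leq2k^{-3}/R .
$$
So $\{f_j>(C_2+1)/R\}$ has measure at most $2k^{-3}R\leq R/k$, whatever the blocks of $J_3$ are.

\medskip
\noindent\emph{Third group.} We can now apply (\ref{eq:flat}) to $J_3$ with $\tau=(C_2+1)/R$. It gives
$$
(R\|\phi_{j_1}\|_\infty)^{q+1}\leq(q+1)\,72^k(2k)^{q-1}R^2\,3^{-q\lfloor\eta k\rfloor}\leq1 .
$$
The last density is therefore at most $(C_2+2)/R$, with total probability at least $1-k^{-ck}$.
\cqfd

\subsection*{Step 3: the kernel misses the rare vectors}

Put $L=\max(9C_1,4/\gamma)$ and fix $S$ of size $m$. Suppose that $A$ is regular and that $\ker A$ contains a unit vector $v$, supported in $S$, with $\rho(v)>2L/R_S$. The largest power of two $R\leq R_S$ satisfies $\Lev(Rv)\geq\rho(v)>L/R$. Let $R\geq1$ be the smallest power of two with $\Lev(Rv)>L/R$. Then $L<R\leq R_S$ and
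\begin{equation}
L/R<\Lev(Rv)\leq\Lev(Rv/2)\leq2L/R. \label{eq:thr}
\end{equation}

Let $u=Rv+g$, with $g$ uniform in $[-k^{-1/2},k^{-1/2}]^S$. We always have $|Au|=|Ag|\leq2C_0\sqrt k$. For every value of $\xi$, we also have $\E_g\langle\xi,g\rangle^2\leq1$. This has two consequences.
\begin{itemize}
\item[-] By (\ref{eq:thr}), some event $\mathcal E=\{|\langle\xi,Rv\rangle-a|\leq1\}$ has probability greater than $L/R$. The mean over $g$ of $\Pr(|\langle\xi,g\rangle|>3\mid\mathcal E)$ is at most $1/9$. For at least $7/9$ of the vectors $g$, this conditional probability is thus at most $1/2$. For these, $\Pr(|\langle\xi,u\rangle-a|\leq4)\geq L/(2R)$, and so $\Lev(u)\geq L/(8R)>C_1/R$.
\item[-] Let $\Phi(u)=\E_\xi\exp(-\langle\xi,u\rangle^2)$. By Chebyshev's inequality, $\E_g\exp(-(a+\langle\xi,g\rangle)^2)\leq C/(1+a^2)$ for all real $a$. Summing over intervals of length two gives $\E_g\Phi(u)\leq C\Lev(Rv)$. By (\ref{eq:thr}) and Markov's inequality, $\Phi(u)\leq C_3/R$ for at least $3/4$ of the vectors $g$, with a constant $C_3$.
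\end{itemize}

Tile $\R^S$ by cubes of side $\ell$, and keep those that satisfy the hypothesis of Lemma \ref{le:cube}. Let $\mathcal V_R$ be the set of points $u$ of these cubes with $\Lev(u)>C_1/R$ and $\Phi(u)\leq C_3/R$. This set does not depend on $A$. Since $v$ is spread and $7/9+3/4-1>1/2$, our supposition implies
\begin{equation}
\mathrm{vol}\{u\in\mathcal V_R\;|\;|Au|\leq2C_0\sqrt k\}\geq\tfrac12\,(2/\sqrt k)^m. \label{eq:vol}
\end{equation}

The cubes that were kept lie in the ball of radius $2R$, so Lemma \ref{le:cube} gives $\mathrm{vol}\,\mathcal V_R\leq k^{-ck}(CR/\sqrt k)^m$. For a fixed $u\in\mathcal V_R$, the independence of the rows of $A$ gives
$$
\Pr(|Au|\leq2C_0\sqrt k)\leq e^{4C_0^2k}\,\Phi(u)^{m-1}\leq C^kR^{1-m}.
$$
By Fubini's theorem and Markov's inequality, (\ref{eq:vol}) has probability at most $k^{-ck}C^kR\leq k^{-ck}(6C)^k$. There are at most $4^k$ sets $S$ and $3k$ values of $R$. The union of all these events thus has probability at most $k^{-ck}$, with a smaller $c$. Together with Step 1, this shows that $\rho(v)\leq2L/R_S=2Le^{k/200}/W_S$ for all $S$ and $v$ as in Lemma \ref{le:normal}, with probability at least $1-e^{-ck}$.
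\cqfd

\section*{References}

\begin{description}
\item Bajaj, C. (1988). The algebraic degree of geometric optimization problems. {\it Discrete and Computational Geometry}, 3, 177--191.
\item Bannister, M. J., Devanny, W. E., Eppstein, D., Goodrich, M. T. (2015). The Galois complexity of graph drawing: why numerical solutions are ubiquitous for force-directed, spectral, and circle packing drawings. {\it Journal of Graph Algorithms and Applications}, 19. arXiv:1408.1422.
\item Chavent, M. (2004). An Hausdorff distance between hyper-rectangles for clustering interval data. In {\it Classification, Clustering, and Data Mining Applications}. Springer.
\item Chavent, M., Saracco, J. (2008). On central tendency and dispersion measures for intervals and hypercubes. arXiv:0804.2247.
\item Duff, T. (2025). A Galois-theoretic complexity measure for solving systems of algebraic equations. arXiv:2503.17884.
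\item Fukshansky, L., Needell, D., Sudakov, B. (2019). An algebraic perspective on integer sparse recovery. {\it Applied Mathematics and Computation}, 340, 31--42.
\item Harris, J. (1979). Galois groups of enumerative problems. {\it Duke Mathematical Journal}, 46, 685--724.
\item Jain, V., Sah, A., Sawhney, M. (2021). Singularity of discrete random matrices. {\it Geometric and Functional Analysis}, 31, 1160--1218.
\item Nie, J., Ranestad, K. (2009). Algebraic degree of polynomial optimization. {\it SIAM Journal on Optimization}, 20, 485--502. arXiv:0802.1233.
\item Rudelson, M., Vershynin, R. (2008). The Littlewood--Offord problem and invertibility of random matrices. {\it Advances in Mathematics}, 218, 600--633.
\item Serre, J.-P. (2008). {\it Topics in Galois Theory}, second edition. A K Peters.
\item Talbut, R., McCormack, A., Monod, A. (2026). On the uniqueness of Fr\'echet means for polytope norms. arXiv:2603.15785.
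\item Tikhomirov, K. (2020). Singularity of random Bernoulli matrices. {\it Annals of Mathematics}, 191, 593--634. arXiv:1812.09016.
\end{description}

\end{document}
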